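# High-Fidelity Limit and Dimension Bounds for the Maximal Decoherence Time of Finite-Level Quantum Memory Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $d$-level quantum memory with a time-independent Hamiltonian, a fixed coupling to vacuum bosonic fields and a nonzero initial noise rate. Its decoherence time is the first time at which the mean-square deviation of selected variables from their initial values exceeds a relative level $\epsilon$. Vladimirov and Petersen maximized a quadratic Taylor approximation of this time and obtained a linear equation for the energy vector. We treat the exact problem, with no bound on the energy vector, and find the leading term of its optimal value as $\epsilon\to0$ for every initial state and weighting matrix. If the linear equation is nonsingular, its solution is globally optimal up to $O(\epsilon^4)$. Otherwise, Hamiltonians of size $1/\epsilon$ can multiply the decoherence time by a factor which does not tend to one. The largest such factor has order $d^3$ in general and order $d^2$ for full-rank initial states. It is asymptotic to $2d$ for full-rank states for which the linear equation is solvable. We also obtain a no-gain condition and an example of large gain for direct energy coupling of two systems.

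## I. INTRODUCTION

A quantum memory has to keep a collection of observables close to their initial values while it interacts with its environment. For a finite-level system driven by bosonic fields, the Hudson–Parthasarathy calculus [1] describes this interaction by a quasilinear quantum stochastic differential equation (QSDE). The noise in this equation depends on the system variables. A Hamiltonian can therefore change the noise received by the stored variables without moving these variables directly.

Vladimirov and Petersen [2] measured the performance of such a memory by a mean-square decoherence time $\tau(\epsilon,E)$, where $\epsilon$ is a fidelity parameter and $E$ is the vector of coefficients of the Hamiltonian. They posed the problem of maximizing $\tau$ and solved a truncated version of it. By [2, Theorem 1], $E$ maximizes the quadratic Taylor polynomial of $\tau$ in $\epsilon$ if and only if $2RE+K=0$, for an explicit matrix $R\succcurlyeq0$ and vector $K$. The linear term $\tau'(0)\epsilon$ of this polynomial does not depend on $E$.

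Later work of Vladimirov, Petersen and Shi treats oscillator networks [3] and time-varying Hamiltonians with a quadratic control penalty [4]. The closest result for the untruncated problem is [5, Theorem 5]. It shows that, at regular fidelity levels, strong local maximizers of $\tau$ are local minimizers of a finite-horizon deviation. It does not determine the global supremum.

The Taylor expansion is not uniform in $E$, and the present paper shows that this can affect even its first term. Under the assumptions of [2, Theorem 1], we prove that
$$
\sup_E\tau(\epsilon,E)=(g+o(1))\,\tau'(0)\,\epsilon,\qquad \epsilon\to0+,
$$
and give a variational formula for the *gain* $g\ge1$ (Theorem 1). If $R\succ0$, then $g=1$ and the solution found in [2] is globally optimal up to $O(\epsilon^4)$ (Theorem 2). The supremum of $g$ over $d$-level systems has order $d^3$. It has order $d^2$ for full-rank initial states, and equals $2d-O(\sqrt d)$ if, in addition, $2RE+K=0$ is solvable (Theorems 3 and 4). The last value is approached by systems with $K=0$, for which the truncated problem selects the zero Hamiltonian. Theorem 5 concerns the interconnection problem of [2, Theorem 2].

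Averaging of a dissipative generator by a strong Hamiltonian is a known mechanism; see [6]. Limits on Hamiltonian protection of many qubits against depolarizing noise were found in [7]. Here the Hamiltonian may depend on $\epsilon$ in any way, and the cubic gain combines fast averaging with slow interference. Our tools are the standard expansion in the number of quantum jumps [8] and inequalities for exponential sums due to Borwein, Denisov and Erdélyi [9], [10].

## II. FINITE-LEVEL OPEN QUANTUM SYSTEM

We use the model of [2]. The initial system variables $X_1,\dots,X_n$ are Hermitian matrices on $\mathbb C^d$. They form a vector $X$ with the algebraic structure
$$
XX^{\rm T}=\alpha+\sum_{\ell=1}^n\beta_\ell X_\ell ,
$$
where $\alpha$ is real symmetric and the $\beta_\ell$ are Hermitian. Thus the complex span $\mathfrak A$ of $I,X_1,\dots,X_n$ is a $*$-algebra. Every Hermitian element of $\mathfrak A$ equals $e^{\rm T}X$ for some $e\in\mathbb R^n$, up to a real multiple of $I$.

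The Hamiltonian and the vector of an even number $m$ of coupling operators are
$$
H=E^{\rm T}X,\qquad L=MX+N .
$$
The real parameters $M,N$ are fixed throughout. The variables evolve as $X(t)=U(t)^\dagger XU(t)$, where
$$
{\rm d}U=-\Big(i(H\,{\rm d}t+L^{\rm T}{\rm d}W)+\tfrac12L^{\rm T}\Omega L\,{\rm d}t\Big)U,\qquad U(0)=I .
$$
Here $W$ is a quantum Wiener process with Ito matrix $\Omega=I_m+iI_{m/2}\otimes\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. This flow solves the quasilinear QSDE of [2]. Without coupling, it reduces to
$$
\dot X(t)=A_0(E)X(t),\qquad A_0(E):=2\begin{bmatrix}\Theta_1E&\cdots&\Theta_nE\end{bmatrix},\qquad \Theta_\ell:=\operatorname{Im}\beta_\ell .
$$

The system starts in a state $\rho_0$, and the fields are in the vacuum state. Put $S_k:=L_{2k-1}+iL_{2k}$ for $k=1,\dots,m/2$. The vacuum average of $U(t)^\dagger YU(t)$ is $\mathcal T_t(Y)$, where $\mathcal T_t={\rm e}^{t\mathcal G}$ is the unital completely positive semigroup [1] with
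$$
\mathcal G(Y)=G^\dagger Y+YG+\mathcal J(Y),\qquad
G:=-iH-\frac12\sum_kS_k^\dagger S_k,\qquad
\mathcal J(Y):=\sum_kS_k^\dagger YS_k .
\tag{1}
$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm of matrices or tuples of matrices. The inner product is linear in its second argument. The operator norm is $\|\cdot\|_\infty$.

## III. MEAN-SQUARE DEVIATION AND DECOHERENCE TIME

Let $\Sigma=F^{\rm T}F$ be a weighting matrix, with $F\in\mathbb R^{\nu\times n}$. The stored variables $\varphi_1,\dots,\varphi_\nu$ are the entries of $FX$. Following [2], define
$$
\Delta(t,E):=\sum_a\mathbf E\big((\varphi_a(t)-\varphi_a)^2\big),\qquad
\tau(\epsilon,E):=\inf\{t\ge0:\ \Delta(t,E)>\epsilon\Delta_*\},
$$
where $\Delta_*:=\|F\sqrt P\|^2$ and $P:=\operatorname{Re}\mathbf E(XX^{\rm T})$. By continuity,
$$
\tau(\epsilon,E)\ge T\iff\max_{0\le t\le T}\Delta(t,E)\le\epsilon\Delta_* .
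\tag{2}
$$
The initial noise rate $\gamma_0:=\dot\Delta(0,E)$ does not depend on $E$. As in [2, Theorem 1], we assume throughout that
$$
\Delta_*>0,\qquad\gamma_0>0 .
\tag{3}
$$
Then $\tau'(0)=\Delta_*/\gamma_0$ for every fixed $E$.

The proof of [2, Theorem 1] identifies the symmetric matrix $R$ and the vector $K$ through $\partial_E\ddot\Delta(0,E)=8(2RE+K)$. Equivalently, for fixed $E$,
$$
\Delta(t,E)=\gamma_0t+(4E^{\rm T}RE+4K^{\rm T}E+c_0)t^2+O(t^3),
\tag{4}
$$
with $c_0$ independent of $E$. The optimality condition for the truncated problem is
$$
2RE+K=0 .
\tag{5}
$$

We will use a representation of $\Delta$ in terms of the linear map
$$
\partial Y:=\big([\varphi_a,Y]\sqrt{\rho_0}\big)_{1\le a\le\nu},\qquad Y\in\mathbb C^{d\times d}.
$$
It satisfies $\|\partial Y\|\le\kappa\|Y\|_\infty$, where $\kappa^2:=4\sum_a\|\varphi_a\|_\infty^2$.

**Lemma 1.** For all $E\in\mathbb R^n$ and $t\ge0$,
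$$
\Delta(t,E)=\|\partial{\rm e}^{tG}\|^2+\sum_k\int_0^t\big\|\partial({\rm e}^{(t-s)G}S_k{\rm e}^{sG})\big\|^2{\rm d}s+r(t,E),
\tag{6}
$$
where $0\le r(t,E)\le C_0t^2$ and $C_0$ does not depend on $E$. Moreover,
$$
\gamma_0=\sum_k\|\partial S_k\|^2,\qquad 4E^{\rm T}RE=\|\partial H\|^2,
\tag{7}
$$
$$
4K^{\rm T}E=\operatorname{Im}\sum_k\Big(\langle\partial S_k,\partial(HS_k+S_kH)\rangle-\langle\partial(S_k^\dagger S_k),\partial H\rangle\Big).
\tag{8}
$$
$\square$

*Proof.* For a linear map $\mathcal T$ on matrices, put
$$
\ell(\mathcal T):=\sum_a\operatorname{Tr}\rho_0\Big(\mathcal T(\varphi_a^2)-\varphi_a\mathcal T(\varphi_a)-\mathcal T(\varphi_a)\varphi_a+\varphi_a\mathcal T(I)\varphi_a\Big).
$$
Expanding the square and averaging over the vacuum gives $\Delta(t,E)=\ell(\mathcal T_t)$. The functional $\ell$ is linear, and $|\ell(\mathcal T)|\le\kappa^2\|\mathcal T\|$ in the norm induced by $\|\cdot\|_\infty$. On the map $Z\mapsto Y^\dagger ZY$ it takes the value $\|\partial Y\|^2$. Hence it is nonnegative on completely positive maps.

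Let $\mathcal N_t(Z):={\rm e}^{tG^\dagger}Z{\rm e}^{tG}$. Two applications of Duhamel's formula to (1) give
$$
\mathcal T_t=\mathcal N_t+\int_0^t\mathcal N_s\mathcal J\mathcal N_{t-s}\,{\rm d}s+\int_0^t\!\!\int_0^{t-s}\mathcal N_s\mathcal J\mathcal N_x\mathcal J\mathcal T_{t-s-x}\,{\rm d}x\,{\rm d}s .
$$
All these maps are completely positive, and $\mathcal N_t$, $\mathcal T_t$ are contractions. Applying $\ell$ proves (6) with $C_0=\kappa^2\|\mathcal J\|^2/2$.

For fixed $E$, the coefficient of $t$ in (6) is $\sum_k\|\partial S_k\|^2$. The coefficient of $t^2$ is
$$
\|\partial G\|^2+\sum_k\operatorname{Re}\langle\partial S_k,\partial(GS_k+S_kG)\rangle+\tfrac12\ell(\mathcal J^2).
$$
Substituting $G$ from (1) and comparing with (4) gives (7) and (8). $\blacksquare$

## IV. ESTIMATES UNIFORM IN THE HAMILTONIAN

On a time interval of length $T$, we write the adjustable part of the Hamiltonian as $h/T$. For a Hermitian matrix $h$, define
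$$
\eta(h):=\max_{0\le u\le1}\|\partial{\rm e}^{-iuh}\|,\qquad
\gamma(h):=\max_{0\le u\le1}\sum_k\int_0^u\big\|\partial({\rm e}^{-i(u-s)h}S_k{\rm e}^{-ish})\big\|^2{\rm d}s .
\tag{9}
$$
The first quantity measures the deviation caused by $h$ alone. The second is the effective noise rate, and $\gamma(0)=\gamma_0$. Neither changes when a real multiple of $I$ is added to $h$.

We call $h$ *neutral* if $\eta(h)=0$. For $h=e^{\rm T}X$, formula (6) applied to the isolated system gives
$$
\|\partial{\rm e}^{-iuh}\|^2=\big\|F({\rm e}^{uA_0(e)}-I_n)\sqrt P\big\|^2 .
$$
By the Cayley–Hamilton theorem, $h$ is therefore neutral if and only if $e$ belongs to the algebraic cone
$$
\mathcal Z:=\{e\in\mathbb R^n:\ FA_0(e)^j\sqrt P=0,\ \ j=1,\dots,n\}.
$$
Neutrality implies $\partial h=0$, so $\mathcal Z\subset\ker R$ by (7).

**Lemma 2.** Fix $E_0\in\mathbb R^n$. There is a constant $C$ such that, for all $T>0$ and $e\in\mathbb R^n$, the quantity $D:=\max_{0\le t\le T}\Delta(t,E_0+e/T)$ and the matrix $h:=e^{\rm T}X$ satisfy
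$$
\eta(h)\le\sqrt D+CT,\qquad T\gamma(h)\le D+CT^2,
\tag{10}
$$
$$
D\le T\gamma(h)+(\eta(h)+CT)^2+CT^2 .
\tag{11}
$$
$\square$

*Proof.* We have $G=-ih/T+G_0$, with $G_0$ independent of $e$ and $T$. Since ${\rm e}^{tG}$ is a contraction, Duhamel's formula gives
$$
\|{\rm e}^{tG}-{\rm e}^{-ith/T}\|_\infty\le t\|G_0\|_\infty .
$$
Let $t=uT$ with $0\le u\le1$. Then $\|\partial{\rm e}^{tG}\|$ differs from $\|\partial{\rm e}^{-iuh}\|$ by at most $\kappa\|G_0\|_\infty T$.

Replacing $G$ with $-ih/T$ changes the $k$th integrand in (6) by at most $2\kappa^2\|S_k\|_\infty^2\|G_0\|_\infty T$. After this replacement, the sum of the integrals is $T$ times the sum in (9). All three terms in (6) are nonnegative, so maximizing over $u$ gives (10) and (11). $\blacksquare$

To bound $\gamma(h)$ from below, we use two known inequalities. If $q(s)=\sum_{j=1}^dc_j{\rm e}^{-i\lambda_js}$, with arbitrary $c_j\in\mathbb C$ and $\lambda_j\in\mathbb R$, then
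$$
\max_{0\le s\le1}|q(s)|^2\le\frac{\pi^2d^2}4\int_0^1|q(s)|^2{\rm d}s,
\tag{12}
$$
$$
|q(0)|^2\le d\int_{-1}^1|q(s)|^2{\rm d}s .
\tag{13}
$$
Inequality (12) is [9, Theorem 2.3], where the constant is credited to Denisov. Inequality (13) is due to Borwein and Erdélyi; see [9, Lemma 12.5] and also [10]. The weighted inequality (14) below is a variant of [9, Theorem 2.1].

**Lemma 3.** Every Hermitian matrix $h$ of order $d$ satisfies $\gamma(h)\ge\gamma_0/(2\pi^2d^3)$. $\square$

*Proof.* Let $\mathcal E$ be the span of $d$ distinct exponentials ${\rm e}^{-i\lambda s}$ whose real frequencies include all eigenvalues of $h$. Put $\sigma:=\pi^2d/2$, and give $\mathcal E$ the inner product of $L^2([0,\frac12],{\rm e}^{-\sigma s}{\rm d}s)$. For an orthonormal basis $q_1,\dots,q_d$, the function $\chi(s):=\sum_j|q_j(s)|^2$ is the maximum of $|q(s)|^2$ over unit vectors $q\in\mathcal E$.

Differentiation maps $\mathcal E$ into itself and has purely imaginary trace. Hence
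$$
\int_0^{1/2}\chi'(s){\rm e}^{-\sigma s}{\rm d}s=2\operatorname{Re}\sum_j\langle q_j,q_j'\rangle=0 .
$$
Since $\int_0^{1/2}\chi(s){\rm e}^{-\sigma s}{\rm d}s=d$, integration by parts yields
$$
\chi(0)=\sigma d+{\rm e}^{-\sigma/2}\chi(\tfrac12).
$$
A unit vector $q$ satisfies $\int_0^{1/2}|q|^2\le{\rm e}^{\sigma/2}$. Thus (12), rescaled to $[0,\frac12]$, bounds the last term by $\pi^2d^2/2$. Consequently,
$$
|q(0)|^2\le\pi^2d^2\int_0^{1/2}|q(s)|^2{\rm e}^{-\sigma s}{\rm d}s,\qquad q\in\mathcal E .
\tag{14}
$$

Each scalar entry of $f(x,s):=(\partial({\rm e}^{-ixh}S_k{\rm e}^{-ish}))_k$ belongs to $\mathcal E$ in either variable. Apply (14) in both variables, sum over the entries, and enlarge the square $[0,\frac12]^2$ to the triangle $x,s\ge0$, $x+s\le1$. This gives
$$
\gamma_0=\|f(0,0)\|^2\le\pi^4d^4\int_0^1{\rm e}^{-\sigma u}\int_0^u\|f(u-s,s)\|^2{\rm d}s\,{\rm d}u\le\frac{\pi^4d^4}\sigma\gamma(h)=2\pi^2d^3\gamma(h).\qquad\blacksquare
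$$

## V. DECOHERENCE TIME MAXIMIZATION

Let $V\subset\mathbb R^n$ be a subspace of adjustable energy parameters, and let $E_0\in\mathbb R^n$. The value of the exact problem is
$$
\tau_*(\epsilon):=\sup_{E\in E_0+V}\tau(\epsilon,E).
$$
The setting of [2, Theorem 1] is $V=\mathbb R^n$. Define
$$
\gamma_V:=\lim_{\delta\to0+}\ \inf\{\gamma(e^{\rm T}X):\ e\in V,\ \eta(e^{\rm T}X)\le\delta\},\qquad g_V:=\frac{\gamma_0}{\gamma_V}.
\tag{15}
$$
The infimum does not decrease as $\delta$ decreases, so the limit exists. We write $g:=g_{\mathbb R^n}$.

**Theorem 1.** Suppose (3) holds. Then
$$
\lim_{\epsilon\to0+}\frac{\tau_*(\epsilon)}\epsilon=\frac{\Delta_*}{\gamma_V}=g_V\,\tau'(0),\qquad 1\le g_V\le2\pi^2d^3 .
\tag{16}
$$
For $V=\mathbb R^n$, neutral Hamiltonians suffice:
$$
\gamma_{\mathbb R^n}=\inf_{e\in\mathcal Z}\gamma(e^{\rm T}X).
\tag{17}
$$
Furthermore, for each $e\in V\cap\mathcal Z$ there are times $T_\epsilon=\epsilon\Delta_*/\gamma(e^{\rm T}X)-O(\epsilon^2)$ such that $\tau(\epsilon,E_0+e/T_\epsilon)\ge T_\epsilon$ for all small $\epsilon$. $\square$

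*Proof.* The bounds on $g_V$ follow from Lemma 3 and the choice $e=0$ in (15).

*Lower bound on $\tau_*$.* For each $T>0$ there is $e\in V$ such that $h=e^{\rm T}X$ satisfies $\eta(h)\le T$ and $\gamma(h)\le\gamma_V+T$. By (11),
$$
D\le\gamma_VT+C_1T^2,\qquad C_1:=1+C+(1+C)^2 .
$$
Take $T=\epsilon\Delta_*/\gamma_V-C_1\Delta_*^2\epsilon^2/\gamma_V^3$, which is positive for small $\epsilon$. Then $D\le\epsilon\Delta_*$, so $\tau_*(\epsilon)\ge T$ by (2). For a fixed neutral $h$, the same calculation with $\gamma(h)$ in place of $\gamma_V$ proves the last assertion of the theorem.

*Upper bound on $\tau_*$.* Fix $\theta>1$ and put $T=\theta\epsilon\Delta_*/\gamma_V$. Suppose that, along a sequence $\epsilon\to0$, there are vectors $E\in E_0+V$ with $\tau(\epsilon,E)\ge T$. Write $E=E_0+e/T$ and $h=e^{\rm T}X$. By (2) and (10),
$$
\eta(h)\le\sqrt{\epsilon\Delta_*}+CT\to0,\qquad\gamma(h)\le\gamma_V/\theta+CT .
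$$
This contradicts (15), since $\gamma_V>0$. Thus (16) holds.

*Reduction to neutral Hamiltonians.* Let $V=\mathbb R^n$. The inequality "$\le$" in (17) is immediate. For the converse, choose Hermitian $h_j\in\mathfrak A$ with $\eta(h_j)\to0$ and $\gamma(h_j)\to\gamma_V$. This sequence need not be bounded. Write
$$
h_j=\sum_{p=1}^d\lambda_{jp}\Pi_{jp},
$$
where the $\Pi_{jp}\in\mathfrak A$ are the spectral projections, padded with zeros if necessary.

Pass to a subsequence on which $\Pi_{jp}\to\Pi_p$ and every difference $\lambda_{jp}-\lambda_{jp'}$ has a limit in $[-\infty,+\infty]$. The $\Pi_p$ are mutually orthogonal projections in $\mathfrak A$ with sum $I$. Put $p$ and $p'$ in the same class when this limit is finite. For each class $c$, let $\omega_{jc}$ be the eigenvalue with a fixed index in $c$. Set $\mu_p:=\lim_j(\lambda_{jp}-\omega_{jc})$ for $p\in c$, and define
$$
h_j':=\sum_c\sum_{p\in c}(\omega_{jc}+\mu_p)\Pi_p\in\mathfrak A .
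$$
Then $\max_{0\le u\le1}\|{\rm e}^{-iuh_j}-{\rm e}^{-iuh_j'}\|_\infty\to0$. By (9), it follows that $\eta(h_j')\to0$ and $\gamma(h_j')\to\gamma_V$.

On the other hand,
$$
\partial{\rm e}^{-iuh_j'}=\sum_c{\rm e}^{-iu\omega_{jc}}z_c(u),\qquad z_c(u):=\sum_{p\in c}{\rm e}^{-iu\mu_p}\partial\Pi_p ,
$$
and the functions $z_c$ do not depend on $j$. The frequencies of distinct classes move infinitely far apart. The Riemann–Lebesgue lemma therefore gives
$$
0=\lim_j\int_0^1\|\partial{\rm e}^{-iuh_j'}\|^2{\rm d}u=\sum_c\int_0^1\|z_c(u)\|^2{\rm d}u .
$$
Hence all the $z_c$ vanish on $[0,1]$, and every $h_j'$ is neutral. This proves (17). $\blacksquare$

By (16), $\tau(\epsilon,E)/\tau_*(\epsilon)\to1/g_V$ for every fixed $E$. In particular, this holds for any fixed solution of (5). The next theorem shows that the truncated problem is very accurate when it is nondegenerate.

**Theorem 2.** Suppose (3) holds and $e^{\rm T}Re>0$ for all nonzero $e\in V$. Let $E_*$ be the unique point of $E_0+V$ at which $2RE_*+K$ is orthogonal to $V$. Then $g_V=1$ and
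$$
0\le\tau_*(\epsilon)-\tau(\epsilon,E_*)=O(\epsilon^4),\qquad\epsilon\to0+ .\qquad\square
$$

*Proof.* Let $\mathcal G_*$ be the generator (1) for $E_*$. With $\ell$ from the proof of Lemma 1, the function
$$
\Psi(t,e):=\ell\big(\exp(t\mathcal G_*+i[e^{\rm T}X,\cdot\,])\big)
$$
is real analytic on $\mathbb R\times V$, and $\Psi(t,te)=\Delta(t,E_*+e)$ for $t\ge0$. By (4), its quadratic Taylor polynomial at the origin is $\gamma_0t+c_1t^2+4e^{\rm T}Re$ for some $c_1$. The gradient of the remainder is $O(t^2+|e|^2)$. Hence there are $r,c,C_2>0$ such that
$$
\Psi(t,e)-\Delta(t,E_*)\ge c|e|^2-C_2t^2|e|\ge-\frac{C_2^2}{4c}t^4,\qquad0\le t\le r,\quad|e|\le r .
\tag{18}
$$

Put $T:=\tau(\epsilon,E_*)+C_3\epsilon^4$ for a constant $C_3>0$. For small $\epsilon$, we have $T\le2\epsilon\Delta_*/\gamma_0$ and $\dot\Delta(\cdot,E_*)\ge\gamma_0/2$ on $[0,T]$.

Suppose that $\tau(\epsilon,E_*+e)\ge T$ for some $e\in V$. If $t|e|=r$ at some $t\le T$, then (18) gives $\epsilon\Delta_*\ge cr^2-C_2rT^2$, which is false for small $\epsilon$. Thus $T|e|<r$, and (18) applies at $(T,Te)$:
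$$
\epsilon\Delta_*\ge\Psi(T,Te)\ge\epsilon\Delta_*+\frac{\gamma_0C_3}2\epsilon^4-\frac{C_2^2}{4c}\Big(\frac{2\Delta_*}{\gamma_0}\Big)^4\epsilon^4 .
$$
This is impossible if $C_3$ is large enough. None of the constants or restrictions on $\epsilon$ depends on $e$, so $\tau_*(\epsilon)\le T$ for all small $\epsilon$. $\blacksquare$

## VI. DEPENDENCE OF THE GAIN ON THE NUMBER OF LEVELS

In this section, $V=\mathbb R^n$. For a full-rank initial state, formula (17) can be expressed through $\ker R$ and the noise rate operator
$$
\Gamma:=\sum_{a,k}[\varphi_a,S_k]^\dagger[\varphi_a,S_k].
$$

**Theorem 3.** Suppose (3) holds and $\rho_0\succ0$. Then $\mathcal Z=\ker R$ and
$$
\gamma_{\mathbb R^n}=\inf_{h=e^{\rm T}X,\ e\in\ker R}\ \int_0^1\operatorname{Tr}\big({\rm e}^{-ish}\rho_0{\rm e}^{ish}\,\Gamma\big)\,{\rm d}s,\qquad g\le\frac{\pi^2d^2}4 .
\tag{19}
$$
If (5) has no solution, then $g>1$. If (5) has a solution, then $g\le2d$. $\square$

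*Proof.* Since $\sqrt{\rho_0}$ is invertible, (7) shows that $e\in\ker R$ if and only if $h=e^{\rm T}X$ commutes with all the $\varphi_a$. Such an $h$ is neutral, so $\mathcal Z=\ker R$. For this $h$, the left unitary factor in (9) does not affect the norm. Therefore
$$
\gamma(h)=\int_0^1\|y(s)\|^2{\rm d}s,\qquad y(s):=\big(\partial(S_k{\rm e}^{-ish})\big)_k=\big([\varphi_a,S_k]{\rm e}^{-ish}\sqrt{\rho_0}\big)_{a,k}.
$$
Together with (17), this gives the equality in (19). The inequality follows by applying (12) to the entries of $y$, since $\|y(0)\|^2=\gamma_0$.

For $e\in\ker R$, we have $\partial h=0$, and $\langle\partial S_k,\partial(hS_k)\rangle=\langle\partial S_k,h\,\partial S_k\rangle$ is real. Thus (8) becomes
$$
4K^{\rm T}e=\operatorname{Im}\sum_k\langle\partial S_k,\partial(S_kh)\rangle .
\tag{20}
$$
The right-hand side does not change when a real multiple of $I$ is added to $h$. Also, (5) is solvable if and only if $K$ is orthogonal to $\ker R$.

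If (5) has no solution, choose $e\in\ker R$ with $K^{\rm T}e<0$. By (20), the derivative of $\|y(s)\|^2$ at zero is $8K^{\rm T}e$. Hence
$$
\gamma(\theta h)=\gamma_0+4\theta K^{\rm T}e+O(\theta^2)<\gamma_0
$$
for small $\theta>0$, and $g>1$.

Now suppose (5) is solvable, and let $h=\sum_p\lambda_p\Pi_p\in\mathfrak A$ be neutral. Its spectral projections belong to $\mathfrak A$ and commute with the $\varphi_a$. Applying (20) to them shows that all the numbers $c_p:=\sum_k\langle\partial S_k,\partial(S_k\Pi_p)\rangle$ are real. Consequently,
$$
q(s):=\langle y(0),y(s)\rangle=\sum_pc_p{\rm e}^{-i\lambda_ps}
$$
satisfies $|q(-s)|=|q(s)|$. By (13) and the Cauchy–Schwarz inequality,
$$
\gamma_0^2=|q(0)|^2\le2d\int_0^1|q(s)|^2{\rm d}s\le2d\,\gamma_0\,\gamma(h).
$$
Thus $g\le2d$. $\blacksquare$

For example, (19) gives $g=1$ for the maximally mixed state. We now show that the three upper bounds on $g$ have the correct orders.

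Let $g^{(1)}_d$ be the supremum of $g$ over all $d$-level systems, weighting matrices and initial states satisfying (3). Let $g^{(2)}_d$ be the supremum under the restriction $\rho_0\succ0$. Let $g^{(3)}_d$ be the supremum when $\rho_0\succ0$ and (5) is solvable.

**Theorem 4.** For every $d\ge3$,
$$
4\lfloor d/3\rfloor^3\le g^{(1)}_d\le2\pi^2d^3,\qquad
(d-1)^2\le g^{(2)}_d\le\frac{\pi^2d^2}4,\qquad
2d-3\sqrt d-1\le g^{(3)}_d\le2d .
$$
The last lower bound remains valid if the supremum is restricted to systems with $K=0$. $\square$

*Proof.* The upper bounds are in Theorems 1 and 3. The lower bounds come from one family of systems.

Let $X_1,\dots,X_n$ be a basis of the traceless Hermitian matrices on $\mathbb C^d=\mathbb C^p\oplus\mathbb C^r$. Let $\psi\in\mathbb C^p$ and $v\in\mathbb C^r$ be the unit vectors with equal positive coordinates, and let $w\in\mathbb C^p$ satisfy $w^\dagger\psi\ne0$. Take one stored variable, one jump operator and the initial state
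$$
\varphi=vv^\dagger-I/d,\qquad S=vw^\dagger,\qquad\rho_0=\psi\psi^\dagger .
$$
The coupling operators are $L_1=(S+S^\dagger)/2$ and $L_2=(S-S^\dagger)/(2i)$. Here $\|\partial Y\|=|v^\dagger Y\psi|$. Condition (3) holds because $\varphi$ is invertible and $\gamma_0=|w^\dagger\psi|^2$.

For a real diagonal matrix $h_1$ of order $p$ and $\omega>0$, the matrix
$$
h=h_1\oplus2\pi\omega\operatorname{diag}(1,\dots,r)
$$
is neutral, since it leaves $\mathbb C^p$ invariant. Put $q(s):=w^\dagger{\rm e}^{-ish_1}\psi$, and introduce the normalized Fejér kernel
$$
f_r(x):=\Big|\frac1r\sum_{j=1}^r{\rm e}^{-2\pi ijx}\Big|^2=\frac{\sin^2(\pi rx)}{r^2\sin^2(\pi x)} .
$$
It is an even trigonometric polynomial with period $1$ and mean $1/r$. By (9),
$$
\gamma(h)=\max_{0\le u\le1}\int_0^uf_r(\omega(u-s))\,|q(s)|^2{\rm d}s .
$$
Integration by parts shows that the nonconstant harmonics of $f_r$ contribute $O(1/\omega)$, uniformly in $u$. Letting $\omega\to\infty$, we obtain
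$$
g\ge\frac{r\,|q(0)|^2}{\int_0^1|q(s)|^2{\rm d}s}.
\tag{21}
$$

*The cubic bound.* By choosing $h_1$ and $w$, we can make $q$ any sum of $p$ exponentials with real frequencies and $q(0)\ne0$. As in [9, Theorem 2.6], we approximate an extremal polynomial. Let
$$
Q(s):=\sum_{j=0}^{p-1}(2j+1)P_j(1-2s),
$$
where the $P_j$ are the Legendre polynomials. Then $Q(0)=\int_0^1Q^2=p^2$. The function $q(s)=Q\big((1-{\rm e}^{-i\theta s})/(i\theta)\big)$ has frequencies $0,\theta,\dots,(p-1)\theta$. It tends to $Q$ uniformly on $[0,1]$ as $\theta\to0$. Hence (21) gives $g^{(1)}_d\ge rp^2$. Take $r=\lfloor d/3\rfloor$, so that $p\ge2r$.

*The quadratic bound.* Let $r=1$ and $p=d-1$. Then $h$ commutes with $\varphi$, so it stays neutral for the full-rank states
$$
\rho_0=(1-\delta)\psi\psi^\dagger+\delta I/d,\qquad0<\delta<1 .
\tag{22}
$$
For fixed $w$ and $h$, both $\gamma_0$ and $\gamma(h)$ are continuous at $\delta=0$. The right-hand side of (21) is therefore a lower bound on $g^{(2)}_d$. The preceding choice of $q$ gives $g^{(2)}_d\ge(d-1)^2$.

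*The linear bound.* Keep $r=1$ and (22), and take $w=\psi$. Then $[\varphi,S]=S$ and $[\varphi,S^\dagger S]=0$. Since $\psi$ is an eigenvector of $\rho_0$, we have $\langle\partial S,\partial Y\rangle=(\psi^\dagger\rho_0\psi)\,v^\dagger Y\psi$. For every Hermitian $H$, the number
$$
v^\dagger(HS+SH)\psi=v^\dagger Hv+\psi^\dagger H\psi
$$
is real. Thus $K=0$ by (8).

Choose $h_1=2\pi\theta\operatorname{diag}(1,\dots,p)$ with $\theta=1-p^{-1/2}$, so that $|q(s)|^2=f_p(\theta s)$. We have $\int_0^{1/2}f_p=1/(2p)$, and $f_p(x)\le1/(4p^2(1-x)^2)$ for $\frac12\le x<1$. Hence
$$
\int_0^1|q(s)|^2{\rm d}s\le\frac1\theta\Big(\frac1{2p}+\frac1{4p^{3/2}}\Big).
$$
Letting $\delta\to0$ as before gives
$$
g^{(3)}_d\ge2p\Big(1-\frac1{\sqrt p}\Big)\Big(1-\frac1{2\sqrt p}\Big)=2p-3\sqrt p+1\ge2d-3\sqrt d-1 .\qquad\blacksquare
$$

Thus, for a full-rank state, any fixed solution of (5) achieves asymptotically at least the fraction $1/(2d)$ of the optimal time. For large $d$, this guarantee is best possible up to a factor $1+o(1)$.

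The cubic gain also occurs when a whole qubit in an arbitrary state $\varrho$ is stored. On $\mathbb C^2\otimes\mathbb C^d$, take the Pauli variables $\sigma_a\otimes I$, $a=1,2,3$, and the state $\varrho\otimes\psi\psi^\dagger$. Transform $S$ and $h$ by the $*$-homomorphism
$$
Y\mapsto Y':=U_0(I\otimes Y)U_0,\qquad U_0:=\sigma_1\otimes vv^\dagger+I\otimes(I-vv^\dagger).
$$
Then $[\sigma_a\otimes I,Y'](I\otimes\psi)=(v^\dagger Y\psi)\,[\sigma_a,\sigma_1]\otimes v$, so $\|\partial Y'\|^2=8|v^\dagger Y\psi|^2$. Hence (21) holds for this $2d$-level system as well.

## VII. DECOHERENCE TIME GAIN BY DIRECT ENERGY COUPLING

Consider a plant on $\mathbb C^{d_1}$ and a controller on $\mathbb C^{d_2}$, each with its own input fields, as in [2, Section VII]. Assume that their variables $X^{(1)}$ and $X^{(2)}$ are bases of the traceless Hermitian matrices. The augmented vector $X$ consists of $X^{(1)}$, $X^{(2)}$ and $X^{(1)}\otimes X^{(2)}$.

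The individual Hamiltonians are fixed. The subspace $V$ corresponds to the direct coupling Hamiltonians $E^{(12){\rm T}}(X^{(1)}\otimes X^{(2)})$. The truncated problem over $V$ was solved in [2, Theorem 2], and Theorems 1 and 2 above apply to the exact problem.

**Theorem 5.** Suppose the interconnection satisfies (3).

(a) Let $\rho_0=\rho_1\otimes\rho_2$ with $\rho_1\succ0$. Suppose the stored variables act on the plant and, together with $I$, generate its full matrix algebra. Then $g_V=g=1$, whatever the dimension and state of the controller.

(b) Let the plant be a qubit with stored variable $\sigma_3$ and the single jump operator $\sigma_1$. Let the controller have $d_2\ge2$ levels and no field coupling. Suppose both individual Hamiltonians vanish and the initial state vector is $|0,0\rangle$, where $\sigma_3|0\rangle=|0\rangle$. Then $E^{(12)}=0$ solves the truncated problem, while $g_V\ge d_2$. $\square$

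*Proof.* (a) Since $1\le g_V\le g$, it suffices by (17) to prove that $\gamma(h)\ge\gamma_0$ for every neutral $h$. Put $Z(u):={\rm e}^{-iuh}(I\otimes\sqrt{\rho_2})$ for $0\le u\le1$. As $\rho_1$ is invertible, neutrality means that $Z(u)$ commutes with all stored variables. Hence $Z(u)=I\otimes z(u)$. Moreover, $\|z(u)\|=1$ because $Z(u)^\dagger Z(u)=I\otimes\rho_2$.

For a plant jump operator $S\otimes I$ and $0\le s\le u$, it follows that
$$
{\rm e}^{-i(u-s)h}(S\otimes I)Z(s)={\rm e}^{-i(u-s)h}Z(s)(S\otimes I)=S\otimes z(u).
$$
Regarding the $\varphi_a$ as plant matrices, we obtain
$$
\partial\big({\rm e}^{-i(u-s)h}(S\otimes I){\rm e}^{-ish}\big)=\big([\varphi_a,S]\sqrt{\rho_1}\otimes z(u)\big)_a .
$$
The norm of this tuple is $\|\partial(S\otimes I)\|$. The controller jump operators contribute zero to $\gamma_0$ and nonnegative terms to (9). Taking $u=1$ in (9) gives $\gamma(h)\ge\gamma_0$.

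(b) Put $\psi=|0,0\rangle$, $S=\sigma_1\otimes I$ and $\Pi=|1\rangle\langle1|\otimes I$. Then $\partial Y=-2\Pi Y\psi\psi^\dagger$ and $\gamma_0=4$. Also, $S^\dagger S=I$, and
$$
\langle\partial S,\partial(HS+SH)\rangle=4\big(\psi^\dagger SHS\psi+\psi^\dagger H\psi\big)
$$
is real. Hence $K=0$ by (8), and the zero coupling solves the truncated problem.

Let $B$ be the Hermitian matrix of order $d_2$ whose eigenvectors form the discrete Fourier basis and whose eigenvalues are $2\pi(j-(d_2+1)/2)$, $j=1,\dots,d_2$. Its diagonal is zero, and $|\langle0|{\rm e}^{-ixB}|0\rangle|^2=f_{d_2}(x)$. Write
$$
B=B_1+|0\rangle\langle b|+|b\rangle\langle0|,
$$
where $b\perp|0\rangle$, $B_1|0\rangle=0$ and $\operatorname{Tr}B_1=0$. Define
$$
h:=\sigma_3\otimes B_1+|1\rangle\langle0|\otimes|0\rangle\langle b|+|0\rangle\langle1|\otimes|b\rangle\langle0| .
$$
This matrix is Hermitian and all its tensor factors are traceless, so it is a direct coupling Hamiltonian. It is neutral because $h\psi=0$.

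The span of $|1,0\rangle=S\psi$ and the vectors $|0,y\rangle$ with $y\perp|0\rangle$ is invariant under $h$. On this span, $h$ acts as $B$, and $\Pi$ is the projection onto $|1,0\rangle$. Therefore
$$
\gamma(h)=4\int_0^1f_{d_2}(x)\,{\rm d}x=\frac4{d_2},
$$
and (15) gives $g_V\ge d_2$. $\blacksquare$

The gains constructed here use energy vectors of order $1/\epsilon$, with the QSDE and its coupling parameters held fixed. Theorem 1 does not give a rate of convergence in (16).

One growth order also remains undetermined. For initial states of arbitrary rank with (5) solvable, the largest gain lies between $\lfloor d^2/4\rfloor$ and $2\pi^2d^3$. The lower bound follows from (21) with $w=\psi$, $h_1=2\pi\operatorname{diag}(1,\dots,p)$ and $r=\lfloor d/2\rfloor$, since the verification of $K=0$ in the proof of Theorem 4 applies to this system too.
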